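\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{algorithm,algpseudocode}
\def\R{\mathbb R}
\def\V{\mathcal V}
\def\Z{\mathcal Z}
\def\cO{\mathcal O}
\def\proj{\mathrm{proj}_{\mathcal Z}}
\def\gap{\mathrm{gap}}

\begin{document}
\title{Short Messages Suffice for Decentralized Saddle Point Problems over Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Messages for SPPs over Time-Varying Networks}
\institute{}
\maketitle

\begin{abstract}
The cost of a decentralized method depends on the number of communication rounds and on the length of the messages. We study smooth saddle point problems in dimension $d$ over a time-varying network with condition number $\chi$, whose links carry $b$ numbers per round. Existing near-optimal methods spend about $\chi\cdot d/b$ rounds per iteration. We replace this product by the sum $\chi+d/b$, up to a factor polylogarithmic in the number of devices, with no knowledge of future graphs. In high dimension, the near-optimal number of rounds is therefore reached with messages that are $\chi$ times shorter than before. We also prove a lower bound that matches up to the same factor.
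\end{abstract}

\section{Introduction}

Large games, adversarial models and robust learning tasks are often spread over many devices. This leads to the saddle point problem
\begin{equation}\label{SPP}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y):=\frac1M\sum_{m=1}^M f_m(x,y),
\end{equation}
where $z=(x,y)\in\R^d$ and only device $m$ has access to $f_m$. With a server, or on a fixed network, local gradients can be added along a spanning tree. If a link carries $b$ numbers per round, the blocks of a long vector follow one another through the tree, and the time is of the order of its depth \emph{plus} $d/b$. When the network may change in every round, no tree survives, and the usual tool is gossip. Each block then needs about $\chi$ rounds, where $\chi$ is the condition number of the network. The time becomes $\chi$ \emph{times} $d/b$.

Beznosikov, Rogozin, Kovalev and Gasnikov \cite{BRKG} showed that, when whole vectors are sent, the round complexity of \eqref{SPP} over time-varying networks is $\chi N$ up to logarithmic factors. Here $N$ is the iteration complexity of the non-distributed problem. Their method transmits about $\chi dN$ numbers per link. We show that the factor $\chi$, although necessary in the number of rounds, can be removed from the amount of data.

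\subsection{Our contribution}

\textit{Lower bounds.} We prove that $\Omega((\chi+d/b)N)$ rounds are necessary in the strongly-convex--strongly-concave and convex--concave cases (Theorem~\ref{th:lower}). The bound covers deterministic first-order methods whose messages and queries depend continuously on the observed data.

\textit{Near-optimal algorithm.} We give such a method that needs $\cO((\chi+d/b)N\log^3M)$ rounds and $\cO(N)$ local computations (Theorem~\ref{th:upper}). This is our main result. It requires no assumptions on the functions or graphs beyond those of \cite{BRKG}, and it drops the smoothness of the individual $f_m$. For $b\approx d/\chi$ it lowers the number of rounds from $\chi^2N$ to $\chi N$, up to logarithms. The key is a procedure that computes an \emph{exact} sum of long vectors on an adversarially changing network.

Besides the $b$ numbers, the devices exchange records of past graphs. Their length is $\cO(M^3\log^2M)$ bits and does not depend on $d$. Corollary~\ref{cor:bits} gives a finite-precision version in which every bit is counted, including these records. The gain thus concerns problems whose dimension is large compared with a power of $M$. Table~\ref{tab} summarizes the bounds.

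\subsection{Related works}

\textit{Decentralized saddle point problems.} The closest paper is \cite{BRKG}; fixed networks are treated in \cite{BSG}. Kovalev et al.\ \cite{KBS} removed the extra logarithm of \cite{BRKG} when every local operator is Lipschitz and strongly monotone, and they also cover $B$-connected networks. For that class and $b=d$, their bound is better than ours by logarithmic factors. Slowly changing graphs are studied in \cite{Met,Ngu,Dvi}. For minimization, a factor $\log(M/\chi)$ is unavoidable if only the global condition number is bounded \cite{YK}. All these works count exchanges of whole vectors.

\textit{Limited bandwidth.} Compressed communication has been analyzed for gossip on a fixed graph \cite{KSJ} and for variational inequalities with a server \cite{MASHA}. Tyurin \cite{Tyu} studies decentralized minimization under bandwidth constraints. We know of no earlier method whose cost is additive in $\chi$ and $d/b$ on arbitrarily changing graphs.

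\textit{Coding in dynamic networks.} Generic linear network codes attain the min-cut bound \cite{KM,Ho}, also in time-expanded networks \cite{HKM}. They broadcast $k$ packets over changing connected graphs in $\cO(M+k)$ rounds \cite{Hae,HK}; see \cite{Dut} for related offline flow arguments. Lemma~\ref{lem:code} and Lemma~\ref{lem:gather}(a) below are versions of these known facts. However, broadcasting all $M$ gradients can take $Md/b$ rounds. A sum can be computed by reversing a broadcast code \cite{RD}, but this requires the graphs in advance. Pipelined aggregation in dynamic networks was studied in \cite{AM}, using periods in which the graph is stable. The new ingredients here are the choice of collecting devices \emph{after} the transmission, and Lemma~\ref{lem:gather}(b), which shows that a good choice always exists.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\setlength{\tabcolsep}{10pt}
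\begin{tabular}{ccc}
\hline
 & \textbf{this paper} & \textbf{earlier \cite{BRKG,KBS}}\\ \hline
{\tt lower} & $\Omega\big((\chi+\frac db)N\big)$ & $\Omega(\chi N)$\\ \hline
{\tt upper} & $\cO\big((\chi+\frac db)N\log^3M\big)$ & $\tilde{\cO}\big(\chi\cdot\frac db\cdot N\big)$\\ \hline
\end{tabular}
\vspace{0.2cm}
\caption{Rounds needed for accuracy $\varepsilon$ with $b\le d$ numbers per message. The quantity $N$ is defined in \eqref{eq:N}. The earlier upper bound is obtained by gossiping $\lceil d/b\rceil$ blocks one after another.}
\label{tab}
\end{table}

\section{Preliminaries}

All norms are Euclidean, and $e_i$ denotes a standard basis vector. The sets $\mathcal X,\mathcal Y$ are closed and convex, $\Z=\mathcal X\times\mathcal Y\subseteq\R^d$, and $\proj$ is the projection onto $\Z$. We put
\[
F_m(z)=\big(\nabla_xf_m(x,y),-\nabla_yf_m(x,y)\big),\qquad F=\frac1M\sum_{m=1}^MF_m .
\]

\textbf{Problem setting.} Only the average is subject to assumptions.

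\textit{Assumption 1.} $\|F(z)-F(z')\|\le L\|z-z'\|$ on $\Z$.

\textit{Assumption 2(s).} $\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2$ on $\Z$, with $\mu>0$.

\textit{Assumption 2(c).} $f$ is convex in $x$ and concave in $y$.

\textit{Assumption 3.} $\Z$ has diameter at most $D$.

Under Assumption 2(s), which we call case {\tt sc}, an $\varepsilon$-solution satisfies $\|z-z^*\|^2\le\varepsilon$, where $z^*$ is the saddle point. Under Assumptions 2(c) and 3, case {\tt c}, it is a point of $\Z$ with $\gap(z):=\max_{y'\in\mathcal Y}f(x,y')-\min_{x'\in\mathcal X}f(x',y)\le\varepsilon$. With $R_0=\|z^0-z^*\|$, let
\begin{equation}\label{eq:N}
N=\frac L\mu\ln\frac{R_0^2}{\varepsilon}\quad(\text{\tt sc}),\qquad N=\frac{LD^2}{\varepsilon}\quad(\text{\tt c}).
\end{equation}
We assume that $\varepsilon$ is small enough that $N\ge1$.

\textbf{Network setting.} The devices form the set $\V=\{1,\dots,M\}$, $M\ge2$. Round $t$ takes place on a connected undirected graph $\mathcal G(t)=(\V,\mathcal E(t))$.

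\textit{Assumption 4.} For each $t$ there is a symmetric positive semi-definite matrix $W(t)$ whose kernel consists of the constant vectors, whose off-diagonal entries vanish outside $\mathcal E(t)$, and whose largest and smallest positive eigenvalues have ratio at most $\chi$.

A device knows $M$, $\chi$, its own number and the numbers of its current neighbors. It may send different messages to different neighbors. It knows nothing about future graphs, which may be chosen by an adversary who sees the whole state of the algorithm. We write
\[
\ell=\lceil\log_2M\rceil,\qquad \Delta=\min\{M-1,\lceil\chi\ln M\rceil\},\qquad \bar\chi=\min\{\chi,M\}.
\]

\section{Main part}

We first state the lower bounds and then describe a method that attains them up to a factor $\cO(\log^3M)$. Complete proofs are in the appendices.

\subsection{Lower bounds}

One real number can encode a whole vector, so a limit on the message length needs a regularity condition. In the spirit of Abelson \cite{Abe}, we require continuity.

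\begin{definition}\label{def}
In an algorithm with bandwidth $b$, the memory of a device is the list of all real numbers it has obtained so far.

$\bullet$ \textbf{Local computation:} Before each round, and after the last one, device $m$ makes a prescribed number of oracle calls. Each query point $z$ is a continuous function of its memory, and $F_m(z)$ is appended to the memory.

$\bullet$ \textbf{Communication:} In each round a device sends to each neighbor a vector in $\R^b$, which is a continuous function of its memory. The neighbor appends it to its own memory.

$\bullet$ \textbf{Output:} The output is an arbitrary function of all memories.

The numbers of calls and all these functions may depend on the entire sequence of networks, but not on $f_1,\dots,f_M$.
\end{definition}

Information about the topology is free in this definition. Gossip on blocks of coordinates, fixed linear sketches and linear codes are all allowed.

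\begin{theorem}\label{th:lower}
Let $L>\mu>0$, $R_0>0$, $\chi\ge10$, $b\ge1$, let $d$ be even, and put $\tau=\lfloor\chi/10\rfloor+\lfloor d/(8b)\rfloor$. There is a sequence of networks satisfying Assumption~4 with the following property. Consider any algorithm with bandwidth $b$ that uses $K$ rounds and $Q$ oracle calls in total, where $d\ge4(Q+K/\tau+2)$. Then there are $L$-smooth, $\mu$-strongly-convex--strongly-concave quadratics $f_m$ on $\R^d$ with $\|z^*\|=R_0$ for which the output $\hat z$ satisfies
\[
\|\hat z-z^*\|^2\ge\frac{R_0^2}{3}\exp\left(-\frac{8\mu}{L-\mu}\Big(\frac K\tau+1\Big)\right).
\]
\end{theorem}

The functions form the usual bilinear chain \cite{ZHZ,BSG}, split between two groups of devices as in \cite{AS,Sca}. Its directions are chosen by a resisting oracle \cite{NY}. The network delays information by moving devices from one cluster to another, as in \cite{KGGR,Met}. To account for the bandwidth, we use the Borsuk--Ulam theorem, much as in the theory of nonlinear widths \cite{DHM}. It hides each new direction until $\Omega(d)$ numbers have crossed the cut. Since $\tau\ge(\chi+d/b)/28$, we obtain the following.

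\begin{corollary}\label{cor:lower}
There are absolute constants $c,C>0$ such that the following holds. Let $\chi\ge10$ and let $d\ge C(Q+N)$ be even. Assume $L\ge2\mu$ and $\varepsilon\le cR_0^2$ in case {\tt sc}, and $\varepsilon\le cLD^2$ in case {\tt c}. Then an algorithm with bandwidth $b$ and at most $Q$ oracle calls needs
\[
\Omega\Big(\Big(\chi+\frac db\Big)N\Big)
\]
rounds to guarantee an $\varepsilon$-solution.
\end{corollary}

\subsection{Near-optimal algorithm}

We begin with the procedure that takes the place of gossip. A \emph{symbol} is a row vector in $\R^b$, so a link carries one symbol in each direction per round. Put
\begin{equation}\label{eq:par}
k=\lceil\Delta/\ell\rceil,\qquad h=\Delta+640\,\ell k,\qquad H=\ell h .
\end{equation}
The procedure adds $M$ matrices, each consisting of $k$ symbols. It works in stages. At the start of a stage, device $v$ holds a list of $n_v\le k$ symbols. These $n=\sum_vn_v$ symbols are the rows of a matrix $Y$, and all devices know a matrix $\Gamma\in\R^{k\times n}$ such that $\Gamma Y$ is the required sum.

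Number the first $H$ rounds of the stage $1,\dots,H$. Their \emph{time-expanded network} has a source $o$, vertices $(v,t)$ for $v\in\V$ and $0\le t\le H$, and the arcs
\begin{itemize}
\item $o\to(v,0)$ of capacity $n_v$;
\item $(v,t-1)\to(v,t)$ of infinite capacity;
\item $(u,t-1)\to(v,t)$ of capacity $1$, for each ordered pair of neighbors $u,v$ in $\mathcal G(t)$. We call these \emph{link arcs}.
\end{itemize}
For $U\subseteq\V$, let $\rho(U)$ be the value of a maximum flow from $o$ to $U\times\{H\}$.

The procedure uses a table of coefficients $\alpha(t,u,v,i)$, with $t\le H$, $u,v\in\V$ and $i\le k+MH$. The table is fixed in advance according to Lemma~\ref{lem:code}. Almost every real table works, simultaneously for all network sequences.

\begin{algorithm}[ht]
\caption{Coded Summation ({\tt CodedSum})}\label{alg:sum}
\begin{algorithmic}[1]
\Statex \textbf{Input:} a matrix $X_m\in\R^{k\times b}$ on each device $m$.
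\Statex \textbf{Initialization:} the list of $m$ consists of the rows of $X_m$; $\Gamma=(I_k\ \cdots\ I_k)$.
\Loop
\State For $t=1,\dots,H$, each $u$ sends to each neighbor $v$ the linear combination of its current list with coefficients $\alpha(t,u,v,\cdot)$. Received symbols are appended to the list in the order of the senders' numbers.
\State For $\Delta$ rounds, flood the edges of these $H$ graphs. Each device computes the matrices $A_v$ such that the list of $v$ equals $A_vY$.\label{st:flood}
\State If $n<128\,\ell k$, each $v$ recovers $Y$ from $A_vY$ and \textbf{returns} $\Gamma Y$.\label{st:end}
\State Starting from $U=\emptyset$, add devices to $U$ one by one, as long as some device increases $\rho(U)$ by at least $4k$.\label{st:greedy}
\State Choose a minimal set $E$ such that the rows of $A_u$, $u\in U$, and the rows $e_i^\top$, $i\in E$, span $\R^n$. Write $\Gamma=\sum_{u\in U}C_uA_u+\sum_{i\in E}c_ie_i^\top$.\label{st:dec}
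\State Each $u\in U$ replaces its list by the $k$ rows of $C_uA_uY$. Every other device keeps only its own rows of $Y$ with indices in $E$.
\State The new $\Gamma$ has a block $I_k$ for each $u\in U$ and the column $c_i$ for each $i\in E$.
\EndLoop
\end{algorithmic}
\end{algorithm}

All devices make the choices in lines \ref{st:greedy} and \ref{st:dec} by the same deterministic rule. This takes only maximum flow computations and Gaussian elimination, on objects of size polynomial in $M$.

The idea is as follows. The devices first mix their symbols blindly. Afterwards they learn which graphs occurred, and select a set $U$ of collectors that together received most of the information. A collector need not be able to decode any input symbol. Since decoding is linear, it only has to compute its own additive share of the answer, and this share has just $k$ symbols. We prove that every stage before the last halves the total number of stored symbols.

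The main algorithm is the extragradient method \cite{Kor,Nem} with this procedure inside. We write {\tt Average} for the following operation: cut the local vectors into $\lceil d/(kb)\rceil$ matrices of size $k\times b$, padding with zeros, apply {\tt CodedSum} to each in turn, and divide by $M$.

\begin{algorithm}[ht]
\caption{Coded Extragradient Method}\label{alg:main}
\begin{algorithmic}
\State \textbf{Parameters:} stepsize $\gamma=\frac1{4L}$.
\State \textbf{Initialization:} a common point $z^0\in\Z$.
\For{$s=0,1,2,\dots$}
\State Communication: $g^s=\text{\tt Average}(F_1(z^s),\dots,F_M(z^s))$
\State Each device sets $z^{s+1/2}=\proj(z^s-\gamma g^s)$
\State Communication: $g^{s+1/2}=\text{\tt Average}(F_1(z^{s+1/2}),\dots,F_M(z^{s+1/2}))$
\State Each device sets $z^{s+1}=\proj(z^s-\gamma g^{s+1/2})$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let Assumptions 1 and 4 hold, and let $b\ge1$. Algorithm~\ref{alg:main} satisfies Definition~\ref{def}, uses no information about future graphs, and keeps the same iterates on all devices. An iteration takes two oracle calls per device and at most
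\[
\tau_+=\cO\Big(\Big(\bar\chi+\frac db\Big)\log^3M\Big)
\]
rounds. Each message is either a vector in $\R^b$ or a record of past graphs of at most $M^2H=\cO(M^2\bar\chi\log^2M)$ bits. After $K\ge\tau_+$ rounds, with $T=\lfloor K/\tau_+\rfloor$, we have

$\bullet$ in case {\tt sc}:
\[
\|z^T-z^*\|^2\le R_0^2\exp\Big(-\frac{\mu T}{4L}\Big);
\]

$\bullet$ in case {\tt c}:
\[
\gap\Big(\frac1T\sum_{s=0}^{T-1}z^{s+1/2}\Big)\le\frac{2LD^2}{T}.
\]
\end{theorem}

\begin{corollary}\label{cor:upper}
In both cases, every device obtains an $\varepsilon$-solution after $\cO(N)$ local computations and
\[
\cO\Big(\Big(\bar\chi+\frac db\Big)N\log^3M\Big)
\]
rounds. In particular, for $d\ge\bar\chi$ and $b=\lceil d/\bar\chi\rceil$, the method uses $\cO(\bar\chi N\log^3M)$ rounds and sends $\cO(dN\log^3M)$ real numbers per link.
\end{corollary}

This matches Corollary~\ref{cor:lower} up to $\cO(\log^3M)$, a factor that does not depend on $\varepsilon$, $d$, $L$ or $\mu$. Up to this factor, a link carries no more real numbers than the extragradient method would send between two permanently connected machines.

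The result does not rely on transmitting exact reals. Let $G$ be a known bound on all $\|F_m(z)\|$ for $z\in\Z$. In case {\tt sc} it is needed only for $\|z-z^*\|\le2R_0$. Put $\eta=\mu\sqrt\varepsilon/8$ in case {\tt sc} and $\eta=\varepsilon/(4D)$ in case {\tt c}, and define the word length
\[
\omega=\big\lceil\log_2\big(2M\lceil G\sqrt d/\eta\rceil+1\big)\big\rceil .
\]

\begin{corollary}\label{cor:bits}
Suppose that every message, of either kind, is limited to $\beta\ge10M^2H+4\omega$ bits. Then a deterministic version of Algorithm~\ref{alg:main} finds an $\varepsilon$-solution with $\cO(N)$ local computations and $\cO\big((\bar\chi+d\omega/\beta)N\log^3M\big)$ rounds.
\end{corollary}

\section{Conclusion}

We determined, up to a factor $\cO(\log^3M)$, the round complexity of smooth saddle point problems over time-varying networks for every bandwidth, in the model of Definition~\ref{def}. The network condition number and the time needed to transmit one vector enter additively. The summation procedure does not use the saddle point structure, so it can serve in any method built on averages of local vectors.

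Several questions remain. The power of $\log M$ and the numerical constants were not optimized. Our procedure needs device numbers and records of past graphs, and we do not know whether the additive bound holds with messages of only polylogarithmically many bits. Finally, Theorem~\ref{th:lower} does not cover randomized or discontinuous methods, so we make no optimality claim for Corollary~\ref{cor:bits}.

\appendix

\section{Proof of the lower bounds}

\subsection{Proof of Theorem~\ref{th:lower}}

\textit{The network.} Let $M_0=\lfloor\chi/10\rfloor$ and $M=3M_0$. Split $\V$ into groups $\V_1,\V_2,\V_3$ of size $M_0$, with $\V_3=\{1,\dots,M_0\}$. Divide time into phases of $\tau$ rounds. In odd phases the devices of $\V_1$ are called \emph{senders} and those of $\V_2$ \emph{receivers}. In even phases the roles are exchanged.

Within a phase, let $P_t$ consist of the senders and the devices $1,\dots,\min\{t,M_0\}$. The graph of the $t$-th round of the phase consists of a clique on $P_{t-1}$, a clique on $\V\setminus P_{t-1}$, and one bridge $\{u,v\}$. Here $u$ is a sender. If $t\le M_0$ then $v=t$, and otherwise $v$ is a receiver.

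Let $\Pi$ be the orthogonal projector that subtracts the mean on each clique, and let $W=\Pi+(e_u-e_v)(e_u-e_v)^\top$. This matrix annihilates constants and has norm at most $3$. Let $w$ have zero sum, and let $w',w''$ be its means on the cliques of $u$ and $v$. Then
\[
(w'-w'')^2\le3\big[(w'-w_u)^2+(w_u-w_v)^2+(w_v-w'')^2\big]\le3w^\top Ww .
\]
Hence $\|w\|^2\le\|\Pi w\|^2+\frac M4(w'-w'')^2\le(1+\frac{3M}4)w^\top Ww$. The condition number is at most $3+27M_0/4\le\chi$, so Assumption 4 holds.

\textit{The functions.} Let $x,y\in\R^{d/2}$, $r=\lfloor K/\tau\rfloor+1$ and $\lambda=(L-\mu)/4$. Define $q\in(0,1)$ by $1/q-q=\mu/\lambda$. We will choose orthonormal vectors $\xi_0,\dots,\xi_{2r}$, the even ones in the $x$-space and the odd ones in the $y$-space. Write $s_i=\langle\xi_i,z\rangle$ and
\[
f_0=\frac\mu2\big(\|x\|^2-\|y\|^2\big)-\frac{\sigma\lambda}{q}s_0+\frac{\lambda q}2s_{2r}^2,
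\]
where $\sigma>0$ is given by $\sigma^2\sum_{i=0}^{2r}q^{2i}=R_0^2$. With $i$ ranging over $1,\dots,2r$, set
\[
f_m=\begin{cases}
f_0+3\lambda\sum_{i\text{ odd}}s_{i-1}s_i,&m\in\V_1,\\
f_0-3\lambda\sum_{i\text{ even}}s_{i-1}s_i,&m\in\V_2,\\
f_0,&m\in\V_3 .
\end{cases}
\]
We call $s_{i-1}s_i$ the $i$-th product. It is bilinear in $(x,y)$ and is held by the senders of phase $i$. The products in one sum involve disjoint pairs of directions. So each $f_m$ is $\mu$-strongly-convex--strongly-concave, and its Hessian has norm at most $\mu+4\lambda=L$.

For $0<i<2r$, the component of $F$ along $\xi_i$ is $\mu s_i-\lambda s_{i-1}+\lambda s_{i+1}$. The same formula holds for $i=0$ and $i=2r$ if we put $s_{-1}=\sigma/q$ and $s_{2r+1}=qs_{2r}$. On the orthogonal complement of the $\xi_i$, the operator $F$ is multiplication by $\mu$. Therefore $z^*=\sigma\sum_iq^i\xi_i$ and $\|z^*\|=R_0$.

\textit{Choice of the directions.} Attribute each oracle call to the round that follows it, and the final calls to round $K+1$. All calls then belong to phases $1,\dots,r$. Fix any $\xi_0$. During phase $i$ we answer the calls with \emph{truncated} functions, from which the term with $s_{2r}^2$ and all products with index above $i$ are deleted. These answers involve only $\xi_0,\dots,\xi_i$. We choose $\xi_i$ so that
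\begin{itemize}
\item[(i)] it is orthogonal to all query points of earlier phases;
\item[(ii)] it is orthogonal to all query points of the receivers in phase $i$.
\end{itemize}

Suppose that the run before phase $i$ has been fixed and contains $Q'$ calls. In the $x$- or $y$-space, according to the parity of $i$, let $\mathcal L$ be the subspace orthogonal to these query points and to the earlier directions. Then $\dim\mathcal L\ge d/2-Q'-r$.

For a unit vector $\xi\in\mathcal L$, run phase $i$ with $\xi_i=\xi$. Let $\psi(\xi)$ list the numbers sent over the bridge from $u$ to $v$ in the rounds $t>M_0$ of the phase. There are at most $d/8$ of them. Let $\zeta_j(\xi)$ be the query points of the receivers in the phase. There are at most $Q-Q'$ of them. By Definition~\ref{def}, the maps $\psi$ and $\zeta_j$ are continuous.

We claim that after round $t$ the memories of the devices outside $P_t$ depend on $\xi$ only through $\psi(\xi)$. This follows by induction on $t$. The truncated functions of the non-senders do not involve $\xi$. A device outside $P_t$ receives a message from $P_{t-1}$ in round $t$ only if $t>M_0$, and then the message is part of $\psi(\xi)$. In particular, each $\zeta_j(\xi)$ is determined by $\psi(\xi)$.

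Consider the continuous odd map
\[
\xi\mapsto\Big(\psi(\xi)-\psi(-\xi),\ \big(\langle\xi,\zeta_j(\xi)+\zeta_j(-\xi)\rangle\big)_j\Big)
\]
on the unit sphere of $\mathcal L$. It has at most $d/8+Q-Q'<\dim\mathcal L$ components, because $Q+r\le d/4-1$. By the Borsuk--Ulam theorem, a continuous odd map from the unit sphere of a Euclidean space to a space of smaller dimension has a zero. Let $\xi_i$ be such a zero. Then $\psi(\xi_i)=\psi(-\xi_i)$, so $\zeta_j(\xi_i)=\zeta_j(-\xi_i)$, and thus $\langle\xi_i,\zeta_j(\xi_i)\rangle=0$. This gives (i) and (ii).

After phase $r$ the output $\hat z$ is fixed. Choose $\xi_{r+1},\dots,\xi_{2r}$ orthogonal to $\hat z$, to all query points and to the earlier directions. Each choice is subject to at most $Q+r+1<d/2$ constraints in its space, so it is possible.

\textit{Consistency and the error.} At every query point of phase $i$ we have $s_j=0$ for all $j>i$. Thus the gradients of $s_{2r}^2$ and of the products with index above $i+1$ vanish there. The $(i+1)$-th product is held by the receivers of phase $i$, and at their query points $s_i=0$ by (ii). So its gradient vanishes there too. All answers therefore agree with the full functions, and $\hat z$ is the true output. Finally,
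\[
\|\hat z-z^*\|^2\ge\sigma^2\sum_{i=r+1}^{2r}q^{2i}\ge\sigma^2rq^{4r}\ge\frac{R_0^2}3q^{4r},
\]
and $\ln(1/q)\le\sinh\ln(1/q)=\mu/(2\lambda)=2\mu/(L-\mu)$. \qed

\subsection{Proof of Corollary~\ref{cor:lower}}

We may assume $K/\tau\le N$, so the dimension condition of Theorem~\ref{th:lower} holds. In case {\tt sc}, take $z^0=0$ and solve the inequality of the theorem for $K$, using $L-\mu\ge L/2$.

In case {\tt c}, apply the theorem with $\mu=L/(8K/\tau+9)$ and $R_0=D/\sqrt8$. Let $\mathcal X$ and $\mathcal Y$ be the balls of radius $R_0$ around the origin. Then $z^*\in\Z$, and for $\hat z\in\Z$
\[
\gap(\hat z)\ge f(\hat x,y^*)-f(x^*,\hat y)\ge\frac\mu2\|\hat z-z^*\|^2\ge\frac{LD^2}{48e\,(8K/\tau+9)} .
\]
Hence $\gap(\hat z)\le\varepsilon$ forces $K=\Omega(\tau LD^2/\varepsilon)$. \qed

\section{Proof of the upper bounds}

\subsection{Auxiliary lemmas}

The assumptions on the network are used only through the first lemma.

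\begin{lemma}\label{lem:spread}
Consider consecutive rounds, numbered $1,\dots,\theta$, and sets $\emptyset\ne P_0\subseteq P_1\subseteq\dots\subseteq P_\theta\ne\V$. Then more than $\theta-\Delta$ of the rounds $t$ have an edge from $P_{t-1}$ to $\V\setminus P_t$. In particular, flooding from any device reaches all devices in $\Delta$ rounds.
\end{lemma}

\begin{proof}
Call a round closed if it has no such edge, and suppose that there are $\Delta$ closed rounds. By connectivity, $P_t\ne P_{t-1}$ in a closed round. If $\Delta=M-1$, this gives $P_\theta=\V$, a contradiction.

Otherwise $\Delta\ge\chi\ln M$. Take $u\in P_0$ and multiply $e_u$ by the matrices $I-W(t)/\lambda_{\max}(W(t))$ of these closed rounds, in order. The result is supported in $P_\theta$. Its distance from $(1/M,\dots,1/M)$ is at most $(1-1/\chi)^\Delta<1/M$, so it has no zero entry. This is again a contradiction.

For flooding, let $P_t$ be the set of informed devices. Then every round is closed. \qed
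\end{proof}

\begin{lemma}\label{lem:code}
There is a table $\alpha$ with the following property. For every sequence of $H$ graphs on $\V$, all $n_v\in\{0,\dots,k\}$ and every $U\subseteq\V$, the rows of the matrices $A_u$, $u\in U$, span a space of dimension at least $\rho(U)$. Over $\R$, almost every table has this property. Over a prime field $\mathbb F_p$, such a table exists if $\log_2p\ge4M^2H$.
\end{lemma}

\begin{proof}
We follow the argument of \cite{KM,Ho}. Fix the graphs, the numbers $n_v$ and the set $U$. The entries of $A_u$ are integer polynomials in $\alpha$ of degree at most $H$.

An integral maximum flow splits into $\rho(U)$ paths. At most $n_v$ of them pass through $(v,0)$, and no two share a link arc. Assign to the paths distinct rows of $Y$, each held by the first device of its path. Choose coefficients in $\{0,1\}$ that forward each of these rows along its path. For this table, the rows of the $A_u$, $u\in U$, include $\rho(U)$ distinct standard basis vectors. So some minor of order $\rho(U)$ takes the value $\pm1$. It is therefore a nonzero polynomial over every field, of degree at most $MkH$.

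Multiply these minors over all cases, of which there are at most $2^{M^2H/2}(k+1)^M2^M$. The product is a nonzero polynomial of degree less than $2^{4M^2H}$. It is nonzero almost everywhere over $\R$, and at some point over any field with more elements than its degree. \qed
\end{proof}

The next lemma is the main step. Part (b) says that if no single device can add much to what $U$ has collected, then $U$ has already collected most of the symbols.

\begin{lemma}\label{lem:gather}
\emph{(a)} If $n<128\,\ell k$, then $\rho(\{v\})=n$ for every $v\in\V$.

\emph{(b)} If $n\ge128\,\ell k$ and $\rho(U\cup\{j\})<\rho(U)+4k$ for all $j\in\V$, then $\rho(U)\ge3n/4$.
\end{lemma}

\begin{proof}
We describe a cut by its sink side $S$. If its capacity is finite, then
\begin{equation}\label{eq:mono}
(v,t)\in S,\ t\ge1\quad\Longrightarrow\quad(v,t-1)\in S .
\end{equation}

(a) Let $S\ni(v,H)$ be a cut of finite capacity. The sets $P_t=\{u:(u,t)\notin S\}$ increase with $t$, and $v\notin P_H$. If $P_0=\emptyset$, all source arcs enter $S$. Otherwise, by Lemma~\ref{lem:spread}, at least $H-\Delta\ge n$ link arcs enter $S$. In both cases the capacity is at least $n$, and the max-flow min-cut theorem gives the result.

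(b) Let $\varphi$ be a maximum flow to $U\times\{H\}$, and let $c(a)$ denote the capacity of an arc $a$. For each $j\in\V$, let $S^j$ be a minimum cut for $U\cup\{j\}$. It contains $U\times\{H\}$, so the net flow of $\varphi$ into $S^j$ equals $\rho(U)$. Its capacity is less than $\rho(U)+4k$. Subtracting, we get
\begin{equation}\label{eq:slack}
\sum_{a\text{ enters }S^j}\big(c(a)-\varphi(a)\big)+\sum_{a\text{ leaves }S^j}\varphi(a)<4k .
\end{equation}

We say that a set $I\subseteq\V$ \emph{covers} time $t$ if $\V\times\{t\}\subseteq\bigcup_{j\in I}S^j$. By \eqref{eq:mono}, it then covers all earlier times. The set $\V$ covers time $H$, because $(j,H)\in S^j$.

\smallskip\noindent
\textit{Claim. If $I$ covers a time $t_1\ge h$ and $|I|>n/(16k)$, then some set of size at most $|I|/2$ covers the time $t_0=t_1-h$.}
\smallskip

Assume the claim for the moment. We have $H=\ell h$ and $M/2^\ell\le1\le n/(16k)$. So at most $\ell$ applications give a set $I$ with $|I|\le n/(16k)$ that covers time $0$. Every source arc then enters some $S^j$ with $j\in I$. By \eqref{eq:slack},
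\[
n-\rho(U)=\sum_{a\text{ leaves }o}\big(c(a)-\varphi(a)\big)\le4k|I|\le n/4,
\]
which proves (b).

To prove the claim, note first that $|I|>8\ell$. For $t\le t_1$, define the \emph{type} of the vertex $(v,t)$ as
\[
I(v,t)=\{j\in I:(v,t)\in S^j\}.
\]
Types are nonempty, and by \eqref{eq:mono} they can only shrink as $t$ grows. A subset of $I$ covers $t_0$ exactly when it meets each of the $M$ types $I(v,t_0)$. Call a type at time $t_0$ small if it has at most $8\ell$ elements, and large otherwise.

\textit{Large types.} Draw $\lceil|I|/8\rceil\le|I|/4$ elements of $I$ independently and uniformly. A given large type is missed with probability at most $(1-8\ell/|I|)^{|I|/8}\le e^{-\ell}<1/M$. So some set of at most $|I|/4$ elements meets all large types.

\textit{Small types.} Let $J_1,\dots,J_\nu$ be a maximal family of pairwise disjoint small types. Their union meets every small type and has at most $8\ell\nu$ elements. It therefore suffices to show that $\nu\le|I|/(32\ell)$. Put
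\[
P^i=\{(v,t):\ 0\le t\le t_1,\ I(v,t)\subseteq J_i\},\qquad i=1,\dots,\nu .
\]
These sets are pairwise disjoint, because types are nonempty. The time slices of $P^i$ increase with $t$, and the slice at $t_0$ is nonempty. The slice at $t_1$ is not all of $\V$: there is $j\in I\setminus J_i$, and $j\in I(j,t_1)$. By Lemma~\ref{lem:spread}, at least $h-\Delta=640\,\ell k$ link arcs of the rounds $t_0+1,\dots,t_1$ leave $P^i$. Let $\mathcal A$ be the set of all these arcs, over all $i$. Arcs for different $i$ have different tails, so
\begin{equation}\label{eq:count}
640\,\ell k\,\nu\le|\mathcal A|=\sum_{a\in\mathcal A}\big(c(a)-\varphi(a)\big)+\sum_{a\in\mathcal A}\varphi(a).
\end{equation}

If $a\in\mathcal A$ leaves $P^i$, the type of its head contains some $j\notin J_i$, and the type of its tail does not contain this $j$. Thus $a$ enters $S^j$. Consequently,
\[
\sum_{a\in\mathcal A}\big(c(a)-\varphi(a)\big)\le\sum_{j\in I}\ \sum_{a\text{ enters }S^j}\big(c(a)-\varphi(a)\big).
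\]

Since $o\notin P^i$, the flow leaving $P^i$ is at most the flow entering it. An arc that enters $P^i$ either starts at $o$, or has a tail whose type contains some $j\notin J_i$. In the second case it leaves $S^j$. No arc enters two of the disjoint sets $P^i$. Consequently,
\[
\sum_{a\in\mathcal A}\varphi(a)\le\rho(U)+\sum_{j\in I}\ \sum_{a\text{ leaves }S^j}\varphi(a).
\]

Insert both estimates into \eqref{eq:count}, and use \eqref{eq:slack} and $\rho(U)\le n<16k|I|$. This gives $640\,\ell k\nu\le20k|I|$, that is, $\nu\le|I|/(32\ell)$. The claim follows. \qed
\end{proof}

\begin{lemma}\label{lem:sum}
With a table from Lemma~\ref{lem:code}, Algorithm~\ref{alg:sum} returns $\sum_mX_m$ on every device after at most $2\ell^2h$ rounds.
\end{lemma}

\begin{proof}
In line \ref{st:flood}, each device keeps one bit for each pair of devices and each of the $H$ rounds. It first marks its own edges, and then repeatedly takes the bitwise OR with the records of its neighbors. By Lemma~\ref{lem:spread}, after $\Delta$ rounds all devices know all $H$ graphs. By induction over the stages, they also know all $n_v$ and $\Gamma$. So they compute the same $A_v$, $U$, $E$, $C_u$ and $c_i$.

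Suppose that $n\ge128\,\ell k$. The identity in line \ref{st:dec} shows that the stage preserves the product $\Gamma Y$. It also preserves the bounds $n_v\le k$. The greedy rule gives $4k|U|\le\rho(U)\le n$. Lemmas \ref{lem:code} and \ref{lem:gather}(b) give $|E|\le n-\rho(U)\le n/4$. The new number of symbols is therefore $k|U|+|E|\le n/2$.

Initially $n=Mk\le2^\ell k$, so the condition in line \ref{st:end} holds in stage $\ell$ at the latest. In that stage every $A_v$ has rank $n$, by Lemmas \ref{lem:code} and \ref{lem:gather}(a). Each device thus recovers $Y$ and returns $\Gamma Y=\sum_mX_m$. The number of rounds is at most $\ell(H+\Delta)\le2\ell^2h$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

By \eqref{eq:par}, we have $h\le641\,\ell k$ and $k\le\lceil\bar\chi\rceil$. This gives the stated length of the records. By Lemma~\ref{lem:sum}, an iteration takes at most
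\[
\tau_+:=4\ell^2h\Big\lceil\frac d{kb}\Big\rceil\le2564\,\ell^3\Big(k+\frac db\Big)
\]
rounds, and all devices obtain exactly $g^s=F(z^s)$ and $g^{s+1/2}=F(z^{s+1/2})$. For a fixed network sequence, the schedule and the records do not depend on the functions, the symbols are linear in the memory, and the query points are continuous in it. So Definition~\ref{def} is satisfied.

What remains is the standard analysis of the extragradient method \cite{Nem}. Write $z,w,z^+,g,g'$ for $z^s,z^{s+1/2},z^{s+1},g^s,g^{s+1/2}$. For $u\in\Z$, the two projections and Young's inequality give
\begin{align*}
2\gamma\langle g',z^+-u\rangle&\le\|z-u\|^2-\|z^+-u\|^2-\|z^+-z\|^2,\\
2\gamma\langle g,w-z^+\rangle&\le\|z-z^+\|^2-\|w-z^+\|^2-\|w-z\|^2,\\
2\gamma\langle g'-g,w-z^+\rangle&\le\gamma^2\|g'-g\|^2+\|w-z^+\|^2 .
\end{align*}
Their sum is
\begin{equation}\label{eq:eg}
2\gamma\langle g',w-u\rangle\le\|z-u\|^2-\|z^+-u\|^2-\|w-z\|^2+\gamma^2\|g'-g\|^2 .
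\end{equation}
By Assumption 1, the last term is at most $\|w-z\|^2/16$.

In case {\tt sc}, take $u=z^*$ and use
\[
\langle F(w),w-z^*\rangle\ge\mu\|w-z^*\|^2\ge\frac\mu2\|z-z^*\|^2-\mu\|w-z\|^2 .
\]
Since $2\gamma\mu\le1/2$, we get $\|z^+-z^*\|^2\le(1-\gamma\mu)\|z-z^*\|^2$. This proves the first estimate.

In case {\tt c}, convexity and concavity bound the gap of the average by
\[
\max_{u\in\Z}\frac1T\sum_{s=0}^{T-1}\langle F(z^{s+1/2}),z^{s+1/2}-u\rangle .
\]
Summing \eqref{eq:eg} shows that this is at most $D^2/(2\gamma T)$. Corollary~\ref{cor:upper} follows by taking $T=\lceil4N\rceil$. \qed

\subsection{Proof of Corollary~\ref{cor:bits}}

Each device rounds the coordinates of $F_m(z)$ to multiples of $\eta/\sqrt d$. After adding $\lceil G\sqrt d/\eta\rceil$, the multipliers are nonnegative integers, and their sum over all devices is less than $2^\omega$.

Let $\beta'=\lfloor\beta/2\rfloor-1$, and take a prime $p$ between $2^{\beta'}$ and $2^{\beta'+1}$. A symbol is now one element of $\mathbb F_p$. An input symbol packs $\lfloor\beta'/\omega\rfloor=\Omega(\beta/\omega)$ of the integers as digits in base $2^\omega$. Adding the input symbols causes no carries and no reduction modulo $p$.

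Since $\log_2p\ge4M^2H$, Lemma~\ref{lem:code} applies, and the proof of Lemma~\ref{lem:sum} is valid over any field. Both symbols and records fit into $\beta$ bits. So an iteration takes $\cO((\bar\chi+d\omega/\beta)\log^3M)$ rounds. All devices obtain the same vectors $g$ and $g'$, which are within $\eta$ of $F(z)$ and $F(w)$.

In case {\tt sc}, such a step differs from the exact step at the same point by at most $\gamma\eta(1+\gamma L)\le2\gamma\eta$. The exact step multiplies the distance to $z^*$ by at most $1-\gamma\mu/2$. Therefore
\[
\|z^s-z^*\|\le\Big(1-\frac{\gamma\mu}2\Big)^sR_0+\frac{4\eta}\mu=\Big(1-\frac{\gamma\mu}2\Big)^sR_0+\frac{\sqrt\varepsilon}2 .
\]
As $z^*=\proj(z^*-\gamma F(z^*))$ and $\varepsilon\le R_0^2$, we also have $\|z^{s+1/2}-z^*\|\le\frac54\|z^s-z^*\|+\gamma\eta\le2R_0$. By induction, the bound $G$ applies at every query point, and $\cO(N)$ iterations suffice.

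In case {\tt c}, use $\|g'-g\|^2\le2L^2\|w-z\|^2+8\eta^2$ and $\langle F(w)-g',w-u\rangle\le\eta D$ in \eqref{eq:eg}. The gap after $T$ iterations is then at most $2LD^2/T+\eta D+4\gamma\eta^2\le2LD^2/T+\varepsilon/2$. Again $\cO(N)$ iterations suffice. \qed

\end{document}
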